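# Best-possible bounds for copulas with a prescribed tree section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Zou found the best-possible bounds for bivariate quasi-copulas with given values along a sub-track, and showed that the lower bound is a copula. We consider copulas of any dimension $d\ge2$ with given values on a *tree*: a subset of $[0,1]^d$ that contains $(1,\dots,1)$, is closed under coordinatewise maxima, and is totally ordered above each of its points. We determine the exact range of these copulas at every point. The bounds are explicit for finite trees, and are monotone limits of these expressions for infinite trees. When the tree branches, the lower bound can exceed the quasi-copula bound by an amount that tends to 1 as $d$ grows. We deduce that a $d$-quasi-copula agrees with some copula at three given points if and only if four explicit inequalities hold. Finally, for $d=2$, we characterize the sets on which the smallest quasi-copula with given values is always a copula.

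## 1. Introduction

Copulas describe the dependence in a random vector separately from its margins (Nelsen, 2006). Pointwise infima and suprema of copulas are in general only quasi-copulas. Bounds for quasi-copulas are usually easy to obtain, because only monotonicity and a Lipschitz condition are involved. It is harder to decide which values a copula can really take.

Suppose that values $\Gamma$ are prescribed on a set $S\subseteq[0,1]^d$. The smallest and largest quasi-copulas $B_\Gamma$ and $A_\Gamma$ with these values were found by Tankov (2011) for $d=2$; see Lux and Papapantoleon (2017) for general $d$. These bounds need not be attained by copulas (Bartl et al., 2022). In the plane, $B_\Gamma$ is a copula when $S$ is increasing (Tankov, 2011), and further sufficient conditions are given by Bernard et al. (2012, 2013). The exact upper bound for bivariate copulas is due to Kokol Bukovšek et al. (2024) for diagonal sections and to Ouyang et al. (2024) for curvilinear sections. Recently, Xie and Zou (2026) studied *sub-tracks* $v=\phi_{x_0}(u-x_0)$, which join $(x_0,0)$ to $(1,1-x_0)$. Assuming $\phi_{x_0}(t)\le t$, they computed both quasi-copula bounds and proved that the lower one is best possible for copulas.

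In higher dimensions the known results mostly concern existence. Every quasi-copula agrees with a copula along any increasing track (Genest et al., 1999; Cuculescu and Theodorescu, 2001; Ansari, 2026), and at any two points (Klement et al., 2023). At three points this remains true for $d=2$ (Mardani-Fard et al., 2010) but fails for $d=3$ (De Baets et al., 2013).

Two questions therefore arise from the theorem of Xie and Zou. What are the best-possible bounds for copulas when the dimension is arbitrary and the section may branch? And for which planar sets does their conclusion, that $B_\Gamma$ is a copula, hold? We prove the following.

1. For any values of a quasi-copula on any tree, we find the best-possible pointwise lower and upper bounds for copulas (Theorems 7, 11 and 12). The extremal copula may depend on the point. The lower bound cannot be obtained by treating the branches separately (Example 16).
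2. In every dimension, four inequalities decide whether the values of a quasi-copula at three arbitrary points are those of a copula (Theorem 13).
3. For $S\subseteq[0,1]^2$, the function $B_\Gamma$ is a copula for all quasi-copula values $\Gamma$ on $S$ exactly when any two discordant points of $S\cap(0,1)^2$ are at $\ell^1$-distance at least 1 (Theorem 17).

Section 2 fixes the notation and Section 3 gives the construction on which the bounds rest. Section 4 derives the bounds and Section 5 treats three points. Section 6 relates the bounds to earlier ones and proves the planar criterion. Section 7 concludes.

## 2. Preliminaries

### 2.1 Quasi-copula and copula

Let $d\ge2$. The order $\le$ and the operations $\vee,\wedge$ on $[0,1]^d$ are coordinatewise, and $x<y$ means $x\le y$ and $x\ne y$. A *chain* is a totally ordered set. We write $\mathbf 1=(1,\dots,1)$, $a_+=\max\{a,0\}$, $|x|=\sum_i|x_i|$, and
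$$\rho(x,y)=\sum_i(x_i-y_i)_+,\qquad M(x)=\min_i x_i,\qquad W_0(x)=|x|-d+1,\qquad W=(W_0)_+ .$$
On the cube, the functions $h(x)=|x|$ and $h(x)=\rho(x,z)$ satisfy
$$h(x)+h(y)=h(x\vee y)+h(x\wedge y).\tag{1}$$

**Definition 1.** A function $\Gamma$ on $S\subseteq[0,1]^d$ is *admissible* if $W\le\Gamma\le M$ on $S$ and $\Gamma(x)-\Gamma(y)\le\rho(x,y)$ for all $x,y\in S$. A *quasi-copula* is an admissible function on $[0,1]^d$. A *copula* is the distribution function of a random vector whose components are uniform on $[0,1]$.

This definition of a quasi-copula is equivalent to the usual one. Copulas are quasi-copulas, and they form a convex set that is compact in the uniform norm. By the triangle inequality for $\rho$, an admissible $\Gamma$ has the smallest and largest quasi-copula extensions
$$B_\Gamma(z)=\max\Big\{W(z),\sup_{s\in S}[\Gamma(s)-\rho(s,z)]\Big\},\qquad A_\Gamma(z)=\min\Big\{M(z),\inf_{s\in S}[\Gamma(s)+\rho(z,s)]\Big\}.$$
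We denote by $\mathbb C_\Gamma$ the class of copulas that equal $\Gamma$ on $S$.

### 2.2 Tree and tree section

**Definition 2.** A set $T\subseteq[0,1]^d$ is a *tree* if $\mathbf 1\in T$, $T$ is closed under $\vee$, and $\{s\in T:s\ge t\}$ is a chain for every $t\in T$. A *tree section* is an admissible function on a tree.

**Example 3.** (i) Any chain together with $\mathbf 1$ is a tree. On a sub-track, the admissible functions are the $\phi_{x_0}$-functions of Xie and Zou.

(ii) For arbitrary points $p,q$, the set $\{p,q,p\vee q,\mathbf 1\}$ is a tree.

(iii) Fix a point $r$ and disjoint sets of coordinates $I_1,\dots,I_k$. Take a chain from $r$ to $\mathbf 1$ and, for each $j$, a chain of points below $r$ that agree with $r$ outside $I_j$. Their union is a tree, and each branch may be split again in the same way. For instance, one may prescribe the law of $\max_iU_i$ above a level $c$, together with the law of each group maximum $\max_{i\in I_j}U_i$ given that no component exceeds $c$.

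Let $T$ be a finite tree and $T^\circ=T\setminus\{\mathbf 1\}$. Each $t\in T^\circ$ has a *parent* $t'$, the least point of $T$ strictly above $t$. Let $n_r$ be the number of children of $r\in T$, and let $o$ be the coordinatewise minimum of $T$.

**Lemma 4.** *Let $T$ be a finite tree and $1\le i\le d$.*

*(i) If $t\in T^\circ$, $t_i<t'_i$, $r\in T$ and $r\not\le t$, then $r_i\ge t'_i$.*

*(ii) The intervals $(0,o_i]$ and $(t_i,t'_i]$, $t\in T^\circ$, are pairwise disjoint and cover $(0,1]$.*

*Proof.* In (i) we have $r\vee t>t$, so $r\vee t\ge t'$, which gives the claim. For (ii), let $s\ne t$ both have nonempty intervals. We may assume $s\not\le t$, and then $s_i\ge t_i'$ by (i). To see that the intervals cover $(0,1]$, follow the parents from a point with $t_i=o_i$ up to $\mathbf 1$. ∎

### 2.3 Notational preliminaries for tree sections

Fix a section $\Gamma$ on a finite tree $T$ and a point $z\in[0,1]^d$. Put $\sigma_*=\rho(o,z)$ and, for $t\in T^\circ$,
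$$\gamma_t=\Gamma(t')-\Gamma(t),\qquad w_t=|t'\wedge z|-|t\wedge z|,\qquad \sigma_t=\rho(t',z)-\rho(t,z),\qquad f_t=(\gamma_t-w_t)_+ .$$
The numbers $w_t$, $\sigma_t$ and $\sigma_*$ are the sums over $i$ of the lengths of
$$J^-_{t,i}=(t_i,t'_i]\cap(0,z_i],\qquad J^+_{t,i}=(t_i,t'_i]\cap(z_i,1],\qquad J_{*,i}=(0,o_i]\cap(z_i,1],$$
respectively. Admissibility gives $0\le\gamma_t\le w_t+\sigma_t$. Hence
$$0\le f_t\le\min\{\gamma_t,\sigma_t\},\qquad \gamma_t-f_t=\min\{\gamma_t,w_t\}.\tag{2}$$
Informally, $f_t$ is the part of the event $\{U\le t',\,U\not\le t\}$ that the intervals $J^-_{t,i}$ are too short to account for.

We use two classical theorems (Ford and Fulkerson, 1962).

* *Max-flow min-cut.* In a finite network, the maximal value of a flow equals the minimal capacity of a cut.
* *Supply and demand.* Finitely many supplies can be distributed among their permitted destinations, within the capacities of these, provided that each family of supplies totals at most the capacity of the destinations permitted to its members.

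## 3. Construction of copulas with a given tree section

In the constructions, events are Borel subsets of $\Omega=[0,1)$ and $\mathbb P$ is Lebesgue measure. We first choose the events that are to become $\{U\le t\}$, and then build each coordinate separately. Making one coordinate responsible for each exceedance is also the idea behind the coupling of Ansari (2026) for tracks.

**Lemma 5.** *Let $Y$ be a random variable with finitely many values in $[0,1]$ such that $\mathbb P(Y\le y)\le y$ for all $y\in[0,1]$. Let $(l_j,h_j]$ be finitely many disjoint nonempty subintervals of $(0,1]$. Let $X_j$ be events with $\mathbb P(X_j)\le h_j-l_j$ and $Y\ge h_j$ on $X_j$. Then there is a uniform random variable $V$ such that, almost surely, $V\le Y$, and $V>l_j$ on $X_j$ for every $j$.*

*Proof.* Let $L(\omega)$ be the largest $l_j$ with $\omega\in X_j$, or $0$ if there is none. Then $L<Y$ almost surely, and
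$$\mathbb P(a\le L,\ Y\le b)\le b-a\qquad(0\le a<b\le1).\tag{3}$$
For $a=0$ this is the hypothesis. For $a>0$ the event is covered by those $X_j$ with $(l_j,h_j]\subseteq(a,b]$.

Cut $(0,1]$ into cells at the values of $L$ and $Y$. Partition $\Omega$ into classes according to the value of $(L,Y)$, and permit a class to use the cells in $(L,Y]$. Given a family of classes, apply (3) to each connected component of the union of their intervals. This shows that their total probability is at most the length of that union.

The probabilities of the classes can therefore be distributed among the permitted cells with no cell receiving more than its length. Both totals are 1, so each cell receives exactly its length. Split the classes accordingly, and on each part let $V$ be uniform on the assigned cell. ∎

**Theorem 6.** *Let $\Gamma$ be a section on a finite tree $T$, and let $z\in[0,1]^d$. Let $E_t$ $(t\in T)$, $H_t$ $(t\in T^\circ)$, $H_*$ and $G$ be events, and put $Z_t=E_{t'}\setminus E_t$. Suppose that, for all $t$:*

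* *(R1) $E_{\mathbf 1}=\Omega$, $E_t\subseteq E_{t'}$ and $\mathbb P(E_t)=\Gamma(t)$;*
* *(R2) $\mathbb P(G)\le M(z)$ and $\mathbb P(G\cup E_t)\le M(t\vee z)$;*
* *(R3) $H_t\cap(G\cup E_t)=\emptyset$, $\mathbb P(H_t)\le\sigma_t$ and $\mathbb P(Z_t\setminus H_t)\le w_t$;*
* *(R4) $H_*\cap G=\emptyset$ and $\mathbb P(H_*)\le\sigma_*$.*

*Then some $C\in\mathbb C_\Gamma$ satisfies $\ \mathbb P(G)\le C(z)\le1-\mathbb P\big(H_*\cup\bigcup_tH_t\big)$.*

*Proof.* Let $Y_i(\omega)$ be the least of the numbers $t_i$ with $\omega\in E_t$ and, if $\omega\in G$, the number $z_i$. The set $\{t\in T:t_i\le y\}$ is closed under $\vee$, so it is empty or has a largest element $t$. Accordingly, $\{Y_i\le y\}$ is $\emptyset$ or $E_t$ when $z_i>y$, and it is $G$ or $G\cup E_t$ when $z_i\le y$. By $\Gamma\le M$ and (R2), we get $\mathbb P(Y_i\le y)\le y$.

Split each of $Z_t\setminus H_t$, $H_t$ and $H_*$ into $d$ parts, so that the probability of the $i$th part is at most the length of $J^-_{t,i}$, $J^+_{t,i}$ or $J_{*,i}$, respectively. Discard the empty intervals, whose parts are null. For fixed $i$, the remaining intervals are disjoint by Lemma 4(ii).

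On the $i$th part, $Y_i$ is at least the right endpoint of the corresponding interval. Indeed, a point $\omega$ of a part belonging to $t$ is not in $E_t$. So $\omega\in E_r$ implies $r\not\le t$, and hence $r_i\ge t'_i$ by Lemma 4(i). Thus $Y_i(\omega)\ge t'_i\wedge z_i$, and $Y_i(\omega)\ge t_i'$ if $\omega\notin G$. On $H_*$ we have $Y_i\ge o_i$.

Apply Lemma 5 for each $i$ to obtain a uniform variable $U_i$, and let $C$ be the copula of $U=(U_1,\dots,U_d)$. The following statements hold almost surely. On $E_t$ we have $U\le t$. If $\omega\notin E_t$, then $\omega\in Z_s$ for some $s\ge t$, so $U_i(\omega)>s_i\ge t_i$ for some $i$. Hence $C(t)=\mathbb P(E_t)=\Gamma(t)$. Finally, $U\le z$ on $G$, while $U\not\le z$ on $H_*$ and on every $H_t$. ∎

## 4. The best-possible bounds for the class $\mathbb C_\Gamma$

We start with the lower bound on a finite tree. Let $P$ range over the upper sets of $T$ and $D$ over the lower sets of $T^\circ$, the empty set included. Put
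$$\Lambda(P,D)=\sum_{r\in P}(1-n_r)\Gamma(r)+\sum_{t\in D,\ t'\in P}(\gamma_t-\sigma_t)+\sum_{t\in D,\ t'\notin P}(f_t-\sigma_t),$$
$$\underline C_\Gamma(z)=\Big(\max_{P,D}\Lambda(P,D)-\sigma_*\Big)_+ .\tag{4}$$

**Theorem 7.** *For every section $\Gamma$ on a finite tree and every $z\in[0,1]^d$, the class $\mathbb C_\Gamma$ is nonempty and $\min\{C(z):C\in\mathbb C_\Gamma\}=\underline C_\Gamma(z)$.*

The proof consists of the next two propositions.

**Proposition 8.** *Every $C\in\mathbb C_\Gamma$ satisfies $C(z)\ge\Lambda(P,D)-\sigma_*$ for all $P$ and $D$.*

*Proof.* Let $U$ have distribution function $C$, and put $Z_t=\{U\le t',\,U\not\le t\}$. Let $N_t$ count the indices $i$ with $U_i\in J^+_{t,i}$, and let $N_*$ count those with $U_i\in J_{*,i}$. Then $\mathbb P(Z_t)=\gamma_t$, $\mathbb EN_t=\sigma_t$ and $\mathbb EN_*=\sigma_*$.

On $Z_t\cap\{N_t=0\}$ some $U_i$ lies in $J^-_{t,i}$, so this event has probability at most $w_t$. Hence $F_t=Z_t\cap\{N_t\ge1\}$ has probability at least $f_t$. Define
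$$\xi=\sum_{r\in P}(1-n_r)1_{\{U\le r\}}+\sum_{t\in D,\,t'\in P}1_{Z_t},\qquad \zeta=N_*+\sum_{t\in D}N_t-\sum_{t\in D,\,t'\notin P}1_{F_t}.$$
Both are integer valued, $\zeta\ge0$, and $\mathbb E(\xi-\zeta)\ge\Lambda(P,D)-\sigma_*$. It suffices to show that $\xi-\zeta\le1_{\{U\le z\}}$ at every outcome.

If $P=\emptyset$, then $\xi=0$. Otherwise $V=\{r\in P:U\le r\}$ is an upper set containing $\mathbf 1$. Let $\partial V=\{t\notin V:t'\in V\}$. Counting the children of the points of $V$ gives
$$\sum_{r\in V}(1-n_r)=1-\#\partial V.$$
Every $t$ that contributes to the second sum in $\xi$ lies in $\partial V$. So $\xi\le1$, with equality only if each $t\in\partial V$ belongs to $D$ and satisfies $U\not\le t$.

It remains to show $\zeta\ge1$ when $\xi=1$ and $U_i>z_i$ for some $i$. Every $r\in T\setminus V$ lies at or below a point of $\partial V$, so $r\in D$ and $U\not\le r$. In particular, no $F_t$ with $t'\notin P$ occurs. By Lemma 4(ii), either $U_i\in J_{*,i}$ or $U_i\in J^+_{t,i}$ for some $t$. In the latter case $t\notin V$, so $t\in D$. In both cases $\zeta\ge1$. ∎

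**Proposition 9.** *Some $C\in\mathbb C_\Gamma$ satisfies $C(z)\le\underline C_\Gamma(z)$.*

*Proof.* Form a network with a source, a sink, nodes $\mathsf x_t,\mathsf y_t$ for $t\in T^\circ$, and nodes $\mathsf v_r$ for $r\in T$. Its arcs are as follows, with $s,t\in T^\circ$.

| Arc | Capacity |
|---|---|
| source $\to\mathsf x_t$ | $\sigma_t-f_t$ |
| source $\to\mathsf y_t$ | $f_t$ |
| $\mathsf x_s\to\mathsf y_t$ for $s\le t$ | $\infty$ |
| $\mathsf y_t\to\mathsf v_{t'}$ | $\gamma_t$ |
| $\mathsf v_t\to\mathsf v_{t'}$ | $\Gamma(t)$ |
| $\mathsf v_{\mathbf 1}\to$ sink | $\Gamma(\mathbf 1)=1$ |

*Step 1: the cuts.* Take a cut of finite capacity with source side $\mathcal X$, and set
$$P=\{r\in T:\mathsf v_s\notin\mathcal X\text{ for all }s\ge r\},\qquad D=\{t\in T^\circ:\mathsf x_s\notin\mathcal X\text{ for all }s\le t\}.$$
Let $\mathcal M$ be the set of maximal points of $T\setminus P$. The following distinct arcs cross the cut:

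* the arc leaving $\mathsf v_r$, for $r\in\mathcal M$;
* the arc from the source to $\mathsf x_t$, for $t\in D$;
* the arc $\mathsf y_t\to\mathsf v_{t'}$, for $t\notin D$ with $t'\in P$, since an infinite arc forces $\mathsf y_t\in\mathcal X$;
* one of the two arcs source $\to\mathsf y_t\to\mathsf v_{t'}$, of capacity at least $f_t$, for $t\in D$ with $t'\in P$.

So the capacity is at least
$$\sum_{r\in\mathcal M}\Gamma(r)+\sum_{t:\,t'\in P}\gamma_t-\sum_{t\in D,\,t'\in P}(\gamma_t-f_t)+\sum_{t\in D}(\sigma_t-f_t).$$
The first two sums add up to $1-\sum_{r\in P}(1-n_r)\Gamma(r)$. This is clear for $P=\emptyset$, and otherwise it follows from $\{t:t'\in P\}=\mathcal M\cup(P\setminus\{\mathbf 1\})$. The displayed expression is thus $1-\Lambda(P,D)$. Consequently there is a flow of value at least $1-\max\Lambda$.

*Step 2: the events.* Let $\alpha_t$ be the flow from the source directly to $\mathsf y_t$, let $\beta_{s,t}$ be the flow on $\mathsf x_s\to\mathsf y_t$, and put $\eta_t=\alpha_t+\sum_{s\le t}\beta_{s,t}$. The value of the flow is $\sum_t\eta_t\le1$, and the capacities give
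$$\alpha_t\le f_t,\qquad \sum_{t\ge s}\beta_{s,t}\le\sigma_s-f_s,\qquad \eta_t\le\gamma_t,\qquad \sum_{s<r}\eta_s\le\Gamma(r).$$
Choose disjoint events $R_t$ of probability $\eta_t$. Starting from $E_{\mathbf 1}=\Omega$ and descending the tree, choose $E_t$ of probability $\Gamma(t)$ with
$$\bigcup_{s<t}R_s\subseteq E_t\subseteq E_{t'}\setminus R_t .$$
This is possible. By induction $E_{t'}$ contains every $R_s$ with $s\le t$. The left side has probability at most $\Gamma(t)$, and the right side has probability $\Gamma(t')-\eta_t\ge\Gamma(t)$. Note that $R_t\subseteq Z_t=E_{t'}\setminus E_t$.

Split $R_t$ into one part of probability $\alpha_t$ and parts $R_{s,t}$ of probability $\beta_{s,t}$. Enlarge the first part to an event $F_t\subseteq Z_t$ of probability $f_t$, and put
$$H_s=F_s\cup\bigcup_{t\ge s}R_{s,t}.$$
Then $H_s\cap E_s=\emptyset$, $\mathbb P(H_s)\le\sigma_s$, and $\mathbb P(Z_s\setminus H_s)\le\gamma_s-f_s\le w_s$. The events $H_s$ cover $\bigcup_tR_t$.

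Take $G=\emptyset$, and choose $H_*$ outside $\bigcup_tR_t$ with probability $\min\{\sigma_*,1-\sum_t\eta_t\}$. Theorem 6 gives $C\in\mathbb C_\Gamma$ with
$$C(z)\le\Big(1-\sum_t\eta_t-\sigma_*\Big)_+\le\underline C_\Gamma(z).\qquad∎$$

The maximum in (4) can be computed in one pass from the leaves to $\mathbf 1$.

**Lemma 10.** *Define recursively, for $r\in T$ and $t\in T^\circ$,*
$$a(r)=\sum_{t<r}(f_t-\sigma_t),\qquad e(t)=\gamma_t-\sigma_t+\max\{a(t),b(t)\},$$
$$b(r)=(1-n_r)\Gamma(r)+\sum_{t:\,t'=r}e(t),\qquad c(r)=(1-n_r)\Gamma(r)+\sum_{t:\,t'=r}\max\{0,c(t),e(t)\}.$$
*Then $\underline C_\Gamma(z)=(c(\mathbf 1)-\sigma_*)_+$.*

*Proof.* Keep only the terms of $\Lambda$ with index $\le r$ in the first sum and with index $<r$ in the other two. Suppose first that $r\notin P$. Then no point below $r$ is in $P$, so the maximum of this partial sum is $0$ by (2). Its value is $a(r)$ when $D$ contains all $t<r$.

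For $r\in P$, induction shows that the maximum is $c(r)$, and that it is $b(r)$ when $D$ must contain all $t<r$. Indeed, the choices at and below different children of $r$ are independent. A child $t\in D$ forces all points below it into $D$, so its best contribution is $e(t)$. The best contribution of a child $t\notin D$ is $\max\{0,c(t)\}$. Hence $\max\Lambda=c(\mathbf 1)_+$. ∎

We turn to the upper bound. With all points ranging over $T$, put
$$K(t)=\Gamma(t)-\max_{s\le t}\sum_{s\le r<t}f_r,$$
$$\overline C_\Gamma(z)=\min\Big\{M(z),\ \min_{s,t:\ s\le t}\big[M(s\vee z)-\Gamma(s)+K(t)\big]\Big\}.\tag{5}$$

**Theorem 11.** *For every section $\Gamma$ on a finite tree and every $z\in[0,1]^d$, we have $\max\{C(z):C\in\mathbb C_\Gamma\}=\overline C_\Gamma(z)$.*

*Proof.* Let $U$ have distribution function $C\in\mathbb C_\Gamma$. For $r\in T^\circ$,
$$C(r'\wedge z)-C(r\wedge z)=\mathbb P(U\le r',\,U\not\le r,\,U\le z)\le\min\{\gamma_r,w_r\}=\gamma_r-f_r .$$
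Summing over $s\le r<t$ and using $C(s\wedge z)\le\Gamma(s)$, we obtain $C(t\wedge z)\le K(t)$. Moreover,
$$C(z)+\Gamma(s)-C(s\wedge z)=\mathbb P(U\le z\text{ or }U\le s)\le M(s\vee z).$$
Since $C(s\wedge z)\le C(t\wedge z)$ for $s\le t$, it follows that $C(z)\le\overline C_\Gamma(z)$.

For the converse, note that $0\le K\le\Gamma$ and $K(s')\le K(s)+\gamma_s-f_s$. Put $m=\overline C_\Gamma(z)\ge0$ and
$$g(s)=\min\Big\{m,\ \min_{t\ge s}K(t)\Big\}.$$
Taking $s=t=\mathbf 1$ in (5) shows that $g(\mathbf 1)=m$. Since $g(s)=\min\{g(s'),K(s)\}$ and $g(s')\le K(s')$,
$$0\le g(s)\le\Gamma(s),\qquad 0\le g(s')-g(s)\le\gamma_s-f_s .$$
Thus both $g$ and $\Gamma-g$ are nondecreasing on $T$. Define
$$G=[0,m),\qquad E_s=[0,g(s))\cup[m,\ m+\Gamma(s)-g(s)).$$
Then (R1) holds. We have $\mathbb P(G\cup E_s)=m+\Gamma(s)-g(s)$. This is at most $M(s\vee z)$, by $\Gamma\le M$ if $g(s)=m$ and by (5) otherwise. So (R2) holds.

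Finally, $\mathbb P(Z_s\setminus G)=\gamma_s-g(s')+g(s)\ge f_s$. Choose $H_s\subseteq Z_s\setminus G$ of probability $f_s$, and let $H_*=\emptyset$. Then (R3) and (R4) hold by (2), and Theorem 6 gives $C\in\mathbb C_\Gamma$ with $C(z)\ge m$. ∎

For an arbitrary tree $T$, let $S$ range over the finite trees contained in $T$, and define
$$\underline C_\Gamma(z)=\sup_S\underline C_{\Gamma|S}(z),\qquad \overline C_\Gamma(z)=\inf_S\overline C_{\Gamma|S}(z).$$
By Theorems 7 and 11, the finite bounds are monotone in $S$, so this agrees with (4) and (5) when $T$ is finite.

**Theorem 12.** *For every $d\ge2$, every tree section $\Gamma$ and every $z\in[0,1]^d$, the class $\mathbb C_\Gamma$ is nonempty and*
$$\{C(z):C\in\mathbb C_\Gamma\}=\big[\underline C_\Gamma(z),\ \overline C_\Gamma(z)\big].$$

*Proof.* For finite trees this follows from Theorems 7 and 11 and convexity. Every finite subset of $T$ lies in a finite subtree, obtained by adding $\mathbf 1$ and all joins. The classes $\mathbb C_{\Gamma|S}$ therefore form a downward directed family of nonempty compact sets, and their intersection $\mathbb C_\Gamma$ is nonempty. For $m$ in the stated interval, the same argument applies to the sets $\{C\in\mathbb C_{\Gamma|S}:C(z)=m\}$. Any other value is excluded by some $S$. ∎

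## 5. Copulas with prescribed values at three points

Three points need not lie in a tree, but any two of them do. Eliminating the unknown value at their join gives the following criterion.

**Theorem 13.** *Let $d\ge2$, let $Q$ be a quasi-copula, and let $p,q,z\in[0,1]^d$. Some copula agrees with $Q$ at $p$, $q$ and $z$ if and only if*
$$Q(p)+Q(q)-Q(z)\le M(p\vee q)+\rho(p\wedge q,z),\tag{6}$$
*the two inequalities obtained from (6) by permuting $p,q,z$ hold, and*
$$Q(p)+Q(q)+Q(z)\ge W_0(p\vee q\vee z)+W_0(p\wedge q\wedge z).\tag{7}$$

*Proof. Necessity.* Let $U$ have copula $C$. Inequality (6) follows from
$$C(p)+C(q)\le M(p\vee q)+C(p\wedge q),\qquad C(p\wedge q)\le C(z)+\rho(p\wedge q,z).$$
For (7), let $k$ count the indices with $U_i>\max\{p_i,q_i,z_i\}$, and let $l\ge k$ count those with $U_i>\min\{p_i,q_i,z_i\}$. If $l=0$, all three events $U\le p$, $U\le q$, $U\le z$ occur. If $l=1$ and $k=0$, at least one occurs. So at least $2-k-l$ of them always occur, and taking expectations gives (7).

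*Sufficiency.* If the points form a chain, apply Theorem 7. Otherwise we may assume that $p$ and $q$ are incomparable. Put $r=p\vee q$, $T=\{p,q,r,\mathbf 1\}$, $\theta_p=Q(p)$, $\theta_q=Q(q)$ and $m=Q(z)$. On this tree, $w_p=\rho(q\wedge z,p)$ and $w_q=\rho(p\wedge z,q)$. Define
$$l_1=\theta_p,\quad l_2=\theta_q,\quad l_3=W_0(r),\quad l_4=m-\rho(z,r),\quad l_5=\theta_p+\theta_q-m-\rho(p\wedge q,z),$$
$$h_1=M(r),\quad h_2=\theta_p+\rho(r,p),\quad h_3=\theta_q+\rho(r,q),\quad h_4=m+\rho(r,z),$$
$$h_5=\theta_p-m+M(r\vee z)+w_p,\qquad h_6=\theta_q-m+M(r\vee z)+w_q,$$
$$h_7=\theta_p+\theta_q+m+w_p+w_q-W_0(z).$$

*Claim.* A copula with the values $\theta_p,\theta_q,m,\tau$ at $p,q,z,r$ exists if and only if $\max_jl_j\le\tau\le\min_kh_k$.

The conditions with indices at most 3 say that the values $\theta_p,\theta_q,\tau,1$ form a section $\Gamma$ on $T$. Assume this. By Theorem 12, we must decide when $\underline C_\Gamma(z)\le m\le\overline C_\Gamma(z)$.

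In Lemma 10 we have $a(r)=f_p+f_q-\sigma_p-\sigma_q$, $\ b(r)=\tau-\sigma_p-\sigma_q$ and
$$c(r)=\max\{\theta_p,\tau-\sigma_p\}+\max\{\theta_q,\tau-\sigma_q\}-\tau .$$
Here $\sigma_*=\rho(p\wedge q,z)$. By (1), the sums $\sigma_*+\sigma_q$, $\sigma_*+\sigma_p$ and $\sigma_*+\sigma_p+\sigma_q$ equal $\rho(p,z)$, $\rho(q,z)$ and $\rho(r,z)$. Hence $\underline C_\Gamma(z)$ is the largest of
$$0,\qquad \theta_p-\rho(p,z),\qquad \theta_q-\rho(q,z),\qquad W_0(z),$$
$$\tau-\rho(r,z),\qquad \theta_p+\theta_q-\tau-\rho(p\wedge q,z),\qquad W_0(z)+f_p+f_q-\tau .$$
This also holds when $r=\mathbf 1$: the fourth term then equals the fifth, and the last is nonpositive by (2).

The first four terms are at most $m$ because $Q$ is a quasi-copula. The next two are at most $m$ exactly when $l_5\le\tau\le h_4$. Since $f_p,f_q\le\tau$, the sum $f_p+f_q$ either is at most $\tau$ or equals $2\tau-\theta_p-\theta_q-w_p-w_q$, and it is never below the latter number. So the last term is at most $m$ exactly when $\tau\le h_7$.

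In (5) we have $K(p)=\theta_p$, $K(q)=\theta_q$ and $K(r)=\min\{\tau,\theta_p+w_p,\theta_q+w_q\}$. If $r\ne\mathbf 1$, then $K(\mathbf 1)=K(r)+\min\{1-\tau,\rho(z,r)\}$. We know that $m\le M(z)$, and we examine the other terms.

* For $s=p$ we have $K(t)\ge\min\{\theta_p,\theta_q+w_q\}$, so these terms are at least $m$ by a permutation of (6). The same holds for $s=q$.
* The terms with $s=r$ are at least $m$ exactly when $\tau\le\min\{h_5,h_6\}$.
* Let $s=\mathbf 1\ne r$. The previous condition gives $m\le K(r)+1-\tau$. Also $m\le\theta_p+\rho(z,p)=\theta_p+w_p+\rho(z,r)$, and likewise for $q$. The only further requirement is $\tau\ge l_4$.

This proves the claim.

It remains to check that $l_j\le h_k$ for all $j,k$. By the claim, these inequalities hold whenever $\theta_p,\theta_q,m$ are the values of a copula. By Theorem 7 and Example 3(ii), any two of the three values are attained by a copula. So every inequality that involves at most two of them after cancellation is satisfied. Five inequalities involve all three values.

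* $l_5\le h_1$ is (6).
* $l_1\le h_6$ and $l_2\le h_5$ follow from the permutations of (6), because $M(r\vee z)$ is at least $M(p\vee z)$ and $M(q\vee z)$.
* $l_5\le h_4$ is, by (1), the sum of $\theta_p-m\le\rho(p,z)$ and $\theta_q-m\le\rho(q,z)$.
* $l_3\le h_7$ is (7), because (1) gives $w_p+w_q=|r\wedge z|-|p\wedge q\wedge z|$ and $|r|+|z|-|r\wedge z|=|r\vee z|$. ∎

For the points $(1,a_2,a_3)$, $(a_1,1,a_3)$, $(a_1,a_2,1)$, the four conditions are the classical Boole–Bell inequalities for three events (see Pitowsky, 1991). Solving them for the value at $z$ in general gives the exact bounds for two arbitrary points.

**Corollary 14.** *Let $\Gamma$ be admissible on $\{p,q\}\subseteq[0,1]^d$, with values $\theta_p,\theta_q$. The best-possible lower and upper bounds for $\mathbb C_\Gamma$ at $z$ are*
$$\max\big\{B_\Gamma(z),\ \ \theta_p+\theta_q-M(p\vee q)-\rho(p\wedge q,z),\ \ W_0(p\vee q\vee z)+W_0(p\wedge q\wedge z)-\theta_p-\theta_q\big\}$$
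*and*
$$\min\big\{A_\Gamma(z),\ \ \theta_q-\theta_p+M(p\vee z)+\rho(p\wedge z,q),\ \ \theta_p-\theta_q+M(q\vee z)+\rho(q\wedge z,p)\big\}.$$

## 6. Properties of the bounds

### 6.1 Comparison with the bounds for a track or sub-track section

A *track* is a continuous nondecreasing curve from $\mathbf 0$ to $\mathbf 1$. A sub-track becomes a track when two boundary segments are added, and all copulas agree on those segments. The next proposition thus applies to every sub-track, without the assumption $\phi_{x_0}(t)\le t$.

**Proposition 15.** *Let $\Gamma$ be a section on a tree $T$.*

*(i) If $T$ is a chain, then $\underline C_\Gamma=B_\Gamma$.*

*(ii) Let $d=2$, let $T$ be a track, and let $z=(p_1,q_2)$ with $p\le q$ in $T$. Then $\overline C_\Gamma(z)=\min\{p_1,\Gamma(q)-V^+\}$, where $V^+$ is the positive variation of $x\mapsto\Gamma(x)-x_2$ along $T$ from $p$ to $q$. Exchanging the coordinates covers all other points $z$.*

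*Proof.* (i) On a finite chain, induction in Lemma 10 gives $a(t)\le b(t)=\Gamma(t)-\rho(t,z)+\sigma_*$ and $c(\mathbf 1)=\max_tb(t)$. Now take the supremum over finite subchains.

(ii) Take a finite subchain containing $\mathbf 0,p,q,\mathbf 1$, and put $\Sigma(x)=\sum_{r<x}f_r$. The function $K=\Gamma-\Sigma$ is nondecreasing, so (5) is the least of $M(z)$ and the numbers $M(x\vee z)-\Sigma(x)$. We have
$$f_r=0\ \ (r<p),\qquad f_r=(\gamma_r-r_2'+r_2)_+\ \ (p\le r<q),\qquad f_r=\gamma_r\ \ (r\ge q).$$
For $x\ge q$, the number $M(x\vee z)-\Sigma(x)$ is at least $\Gamma(x)-\Sigma(x)=\Gamma(q)-\Sigma(q)$, with equality at $x=\mathbf 1$. For $x\le q$, (2) gives $\Sigma(x)\le(x_1-p_1)_+$, so the number is at least $\min\{p_1,q_2-\Sigma(q)\}$. Since $q_2\ge\Gamma(q)$, the value of (5) is $\min\{p_1,\Gamma(q)-\Sigma(q)\}$. The supremum of $\Sigma(q)$ over the subchains is $V^+$. ∎

For sub-tracks, part (i) recovers the lower bound of Xie and Zou (2026). For a curve $v=\phi(u)$, part (ii) is the formula of Ouyang et al. (2024). Branching changes the picture.

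**Example 16.** Let $d=2n+1$ and $a=n/(n+1)$. Writing $a^{(n)}$ for $n$ copies of $a$, put
$$p=(a^{(n)},1^{(n)},a),\qquad q=(1^{(n)},a^{(n)},a),\qquad z=(a^{(n)},a^{(n)},1).$$
Let $\Gamma$ be the restriction of $M$ to $T=\{p,q,p\vee q,\mathbf 1\}$. Since $\rho(p,z)=\rho(q,z)=a$ and $W(z)=0$, we have $B_\Gamma(z)=0$. By Proposition 15(i), the values on any single chain in $T$ also allow $C(z)=0$. Yet (6) forces $C(z)=a$ for every $C\in\mathbb C_\Gamma$. Hence
$$\underline C_\Gamma(z)-B_\Gamma(z)=\frac{d-1}{d+1}.$$

### 6.2 Planar sets for which the lower bound is a copula

Two points $p,q\in[0,1]^2$ are *discordant* if $(p_1-q_1)(p_2-q_2)<0$.

**Theorem 17.** *Let $S\subseteq[0,1]^2$. Then $B_\Gamma$ is a copula for every admissible $\Gamma$ on $S$ if and only if $|p-q|\ge1$ for all discordant $p,q\in S\cap(0,1)^2$.*

*Proof. Sufficiency.* A boundary point $s$ of the square satisfies $\Gamma(s)-\rho(s,\cdot)\le W$ and can be ignored. Also, $B_\Gamma$ is the increasing limit of the bounds for finite subsets. We may thus assume that $S$ is a finite subset of $(0,1)^2$. It suffices to prove that $B_\Gamma$ is 2-increasing on each cell of the grid formed by the horizontal and vertical lines through the points of $S$.

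On such a cell,
$$B_\Gamma(u,v)=\max_{j,k\in\{0,1\}}(c_{jk}+ju+kv),\qquad c_{00}\ge0,\quad c_{11}\ge-1.$$
Here $c_{01}$ is the largest $\Gamma(p)-p_2$ over the points $p\in S$ above and to the left of the cell. Similarly, $c_{10}$ is the largest $\Gamma(q)-q_1$ over the points $q\in S$ below and to the right. An empty maximum is $-\infty$. If both numbers are finite, the maximizing points are discordant, so
$$c_{01}+c_{10}\le(p_1-p_2)+(q_2-q_1)=-|p-q|\le-1\le c_{00}+c_{11}.\tag{8}$$

We now use the argument of Topkis (1978) that partial maximization preserves supermodularity. Take $[u_1,u_2]\times[v_1,v_2]$ in the cell. Let $(j,k)$ be optimal at $(u_1,v_2)$ and $(\bar j,\bar k)$ optimal at $(u_2,v_1)$. Use their coordinatewise minimum at $(u_1,v_1)$ and their maximum at $(u_2,v_2)$. The sum of the constants does not decrease, by (8), and the sum of the linear terms does not decrease either. Hence
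$$B_\Gamma(u_1,v_1)+B_\Gamma(u_2,v_2)\ge B_\Gamma(u_1,v_2)+B_\Gamma(u_2,v_1).$$

*Necessity.* Let $p,q\in S\cap(0,1)^2$ satisfy $p_1<q_1$, $p_2>q_2$ and $|p-q|<1$. These assumptions allow us to choose $z$ with
$$\max\{p_1,q_1-q_2\}<z_1<\min\{q_1,1+p_1-p_2\},$$
$$\max\{q_2,p_2-p_1\}<z_2<\min\{p_2,1+q_2-q_1\}.$$
We can then choose $\theta$ with
$$W(z)<\theta<\min\{M(z),\ z_2+p_1-p_2,\ z_1+q_2-q_1\}.$$
Put $\theta_p=\theta+p_2-z_2\le M(p)$ and $\theta_q=\theta+q_1-z_1\le M(q)$. Then
$$Q=\max\{W,\ \theta_p-\rho(p,\cdot),\ \theta_q-\rho(q,\cdot)\}$$
is a quasi-copula. Let $\Gamma=Q|S$. We have $B_\Gamma\le Q$ by minimality, and $B_\Gamma\ge Q$ because $\Gamma(p)\ge\theta_p$ and $\Gamma(q)\ge\theta_q$. Near $z$,
$$Q(u,v)=\theta+\max\{u-z_1,\ v-z_2\}.$$
So for small $\varepsilon>0$, the square $[z_1,z_1+\varepsilon]\times[z_2,z_2+\varepsilon]$ has $B_\Gamma$-volume $-\varepsilon$. ∎

Increasing sets have no discordant pairs, so Theorem 17 contains the corresponding results of Tankov (2011) and of Xie and Zou (2026). It also applies, for example, to the union of an increasing set in $\{u-v\ge x_0\}$ and one in $\{v-u\ge1-x_0\}$, where $0<x_0<1$.

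### 6.3 Concordance order

The quasi-copula bounds increase with the section, as Xie and Zou observed for sub-tracks. On a branching tree, neither copula bound need have this property.

**Example 18.** Take $n=1$ in Example 16, but prescribe arbitrary values $\theta_p,\theta_q\in[0,\frac12]$ at $p$ and $q$. The value at $p\vee q$ is necessarily $\frac12$. We always have $B_\Gamma(z)=0$ and $A_\Gamma(z)=\frac12$, while Corollary 14 gives
$$\underline C_\Gamma(z)=\big|\theta_p+\theta_q-\tfrac12\big|,\qquad \overline C_\Gamma(z)=\tfrac12-|\theta_p-\theta_q|.$$
The increasing data $(0,0)$, $(\frac12,0)$, $(\frac12,\frac12)$ force $C(z)=\frac12$, $0$, $\frac12$, respectively.

## 7. Conclusions

We have determined, in every dimension, the exact pointwise range of the copulas with a prescribed tree section. On planar tracks and sub-tracks the formulas reduce to the quasi-copula lower bound and to a variation-type upper bound. At branch points they contain further terms that the quasi-copula bounds miss. These terms yield a complete criterion for interpolation at three points. We have also found all planar sets on which the smallest quasi-copula with given values is always a copula.

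For a subset of a tree that is not closed under $\vee$, our bounds must still be optimized over the admissible values at the missing joins. We have carried this out in closed form only for two points.

## References

Ansari, J. (2026). Couplings with prescribed maxima: a short proof of the quasi-copula characterization. arXiv:2610.30642.

Bartl, D., Kupper, M., Lux, T., Papapantoleon, A. (2022). Marginal and dependence uncertainty: bounds, optimal transport, and sharpness. With an appendix by S. Eckstein. *SIAM J. Control Optim.* 60, 410–434.

Bernard, C., Jiang, X., Vanduffel, S. (2012). A note on 'Improved Fréchet bounds and model-free pricing of multi-asset options' by Tankov (2011). *J. Appl. Probab.* 49, 866–875.

Bernard, C., Liu, Y., MacGillivray, N., Zhang, J. (2013). Bounds on capital requirements for bivariate risk with given marginals and partial information on the dependence. *Depend. Model.* 1, 37–53.

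Cuculescu, I., Theodorescu, R. (2001). Copulas: diagonals, tracks. *Rev. Roumaine Math. Pures Appl.* 46, 731–742.

De Baets, B., De Meyer, H., Fernández-Sánchez, J., Úbeda-Flores, M. (2013). On the existence of a trivariate copula with given values of a trivariate quasi-copula at several points. *Fuzzy Sets Syst.* 228, 3–14.

Ford, L.R., Fulkerson, D.R. (1962). *Flows in Networks*. Princeton University Press.

Genest, C., Quesada-Molina, J.J., Rodríguez-Lallena, J.A., Sempi, C. (1999). A characterization of quasi-copulas. *J. Multivariate Anal.* 69, 193–205.

Klement, E.P., Kokol Bukovšek, D., Omladič, M., Saminger-Platz, S., Stopar, N. (2023). Multivariate copulas with given values at two arbitrary points. *Statist. Papers* 64, 2015–2046.

Kokol Bukovšek, D., Mojškerc, B., Stopar, N. (2024). Exact upper bound for copulas with a given diagonal section. *Fuzzy Sets Syst.*; arXiv:2308.02220.

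Lux, T., Papapantoleon, A. (2017). Improved Fréchet–Hoeffding bounds on $d$-copulas and applications in model-free finance. *Ann. Appl. Probab.* 27, 3633–3671.

Mardani-Fard, H.A., Sadooghi-Alvandi, S.M., Shishebor, Z. (2010). Bounds on bivariate distribution functions with given margins and known values at several points. *Comm. Statist. Theory Methods* 39, 3596–3621.

Nelsen, R.B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Ouyang, Y., Sun, Y., Zhang, H.-P. (2024). On the pointwise supremum of the set of copulas with a given curvilinear section. arXiv:2412.20629.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Math. Program.* 50, 395–414.

Tankov, P. (2011). Improved Fréchet bounds and model-free pricing of multi-asset options. *J. Appl. Probab.* 48, 389–403.

Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26, 305–321.

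Xie, J., Zou, W. (2026). Quasi-copulas with a prescribed sub-track section. arXiv:2610.01247.
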